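# Conditionally Tight Time–Approximation Trade-offs for Robust Monitoring of Stealthy Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

In Tang's $(\alpha,\beta)$-Monitoring game, a defender places monitors at random in a directed network. An attacker then chooses $c_1$ seeds and adjusts the propagation probabilities of $c_2$ edges. The known constant-factor algorithm enumerates the attacks, and we determine how much of this cost can be saved.

With unrestricted adjustments, very little can be saved. Under randomized SETH, for fixed $c_1+c_2\ge2$, time $O((|V|+|E|)^{c_1+c_2-\epsilon})$ does not suffice even for approximation ratio $|V|^{1-\epsilon}$.

Our main result concerns adjustments that change an edge's success and failure probabilities by a factor of at most $\lambda$. For $2\le R\le2^{c_2}$, put $s=\lambda c_2/\log R$. Assume randomized Gap-ETH, that $\lambda$ is bounded away from 1, and that $s\to\infty$ subject to mild regularity conditions. Then ratio $R$ cannot be achieved in time $s^{o(c_2)}\cdot\mathrm{poly}$, even with one seed and one monitor. We match this with a randomized algorithm that runs in time $(2s)^{O(c_2)}|V|^{c_1}\cdot\mathrm{poly}$.

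## 1 Introduction

A worm or a disease spreads along the edges of a network, and a defender wants to notice it while it is still small. Tang [2018] modeled this contest as the $(\alpha,\beta)$-Monitoring game under the Independent Cascade model. The attacker picks up to $c_1$ seeds and moves up to $c_2$ propagation probabilities within given intervals. The attack succeeds if it infects $\alpha$ nodes and is not detected before it infects $\beta$.

Tang's algorithm, KNIGHT, secures a $1-1/\mathrm e$ fraction of the optimal worst-case utility. Each of its iterations examines $O(|V|^{c_1}(2|E|)^{c_2})$ attacks. Tang also shows that the attacker's exact best response is NP-hard when $c_1$ is unbounded.

This leaves three possible ways to do better. The defender might find a good strategy without finding good attacks, might accept a weaker guarantee, or might face an attacker who can only make modest adjustments. We quantify all three. Below, $N$ is the input length and $\log$ has base 2.

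Our contributions are the following.

(1) For unrestricted intervals and fixed budgets, the exponent $c_1+c_2$ is necessary under randomized SETH. This holds even for ratio $|V|^{1-\epsilon}$, although one uniformly random monitor achieves ratio $|V|$ (Theorem 1).

(2) For adjustments bounded by a factor $\lambda$, the time needed for ratio $R$ with a fixed number of seeds is
$$\left(\frac{\lambda c_2}{\log R}\right)^{\Theta(c_2)}N^{O(1)}.$$
The lower bound assumes randomized Gap-ETH and covers the parameter ranges of Definition 3 (Theorem 2). The upper bound is unconditional (Theorem 3).

(3) Consequently, for fixed $c_1$ and $\lambda>1$, a constant ratio is achievable in polynomial time against $O(\log|V|/\log\log|V|)$ adjusted edges. Under randomized Gap-ETH this order is best possible, even if no probability can move by more than one percent (Corollary 1).

## 2 Related Work

The closest work is [Tang, 2018]. It builds on the monitoring problem of [Haghtalab et al., 2015], which has no edge adjustments, and on the interval model of [He and Kempe, 2014]. Hardness results are known for robust influence maximization [He and Kempe, 2016]. Ben-Ameur et al. [2026] show that $1-1/\mathrm e$ cannot be beaten in a related randomized monitoring problem unless P = NP.

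Our lower bounds differ from these in two ways. They hold for a single monitor, so they do not come from a covering problem faced by the defender. They also determine the running time as a function of the ratio. We know of no published bounds of this kind for Tang's game.

Several of our tools are borrowed. Theorem 1 combines standard SETH reductions [Williams, 2005; Pătraşcu and Williams, 2010] with isolation [Valiant and Vazirani, 1986]. Theorem 2 groups variables as in [Lokshtanov et al., 2011], and its pruning step adapts Ko's [1983] tournament argument.

Our attacker oracle starts from the method of Gopalan, Levin and Wieder [2020], who find skewed subcubes by branching on large Fourier coefficients and count the branches by hypercontractivity. The case $D=0$ of Section 5.2 is an adaptation of their method. To obtain the trade-off, we branch only on high degrees and control the low degrees by extrapolation. Branching on high degrees also appears in junta testing [Iyer et al., 2021]. Combining no-regret learning with an approximate oracle is standard; see [Chen et al., 2017].

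## 3 Diffusion Model and Problem Formulation

### 3.1 Network and Diffusion Model

The network is a directed graph $G=(V,E)$. Each edge $e$ is independently *live* with probability $p_e$, and $X\in\{0,1\}^E$ records the outcome. Given seeds $S$, the set $I_j$ of nodes infected by round $j$ consists of those within distance $j$ of $S$ along live edges. The *outbreak* is $\bigcup_jI_j$. The *window* $W$ is the union of the sets $I_j$ with $|I_j|<\beta$.

### 3.2 $(\alpha,\beta)$-Monitoring Game

**Attacker's Strategies.** Each edge has an interval $[l_e,r_e]\ni p_e$, with all three numbers rational. The edge is *adjustable* if $l_e<r_e$. An attack $\theta$ chooses between 1 and $c_1$ seeds and moves at most $c_2$ probabilities within their intervals. We abbreviate $c=c_2$.

**Defender's Strategies.** The defender chooses a distribution $\mathbf x$ over sets $M$ of at most $k$ nodes. The defender wins if the outbreak has fewer than $\alpha$ nodes or if $M$ meets $W$. Let $\rho_\theta(M)$ be the probability of this event. The integers $k,\alpha,\beta$ lie in $[1,|V|]$.

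**Equilibrium.** Put $U(\mathbf x)=\min_\theta\sum_Mx_M\rho_\theta(M)$ and $\mathrm{OPT}=\max_{\mathbf x}U(\mathbf x)$. A strategy is *$R$-approximate* if $U(\mathbf x)\ge\mathrm{OPT}/R$. Utilities are multilinear in the edge probabilities, so the attacker needs only the endpoints of the intervals [Tang, 2018, Lemma 5].

If $c_1\ge\beta$, the attacker can empty the window by adding seeds, which cannot shrink the outbreak. Every strategy is then optimal. We therefore assume $c_1<\beta$. The seeds then lie in the window, so a uniformly random monitor gives $\mathrm{OPT}\ge1/|V|$.

Algorithms may be randomized and must succeed with probability $2/3$. They output only a strategy, which for $k=1$ is a list of node probabilities. They need not report its utility.

**Definition 1 ($\lambda$-bounded Instance).** An instance is *$\lambda$-bounded*, where $\lambda\ge1$, if for every edge $e$ and every $p'\in[l_e,r_e]$,
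$$p_e/\lambda\le p'\le\lambda p_e\qquad\text{and}\qquad(1-p_e)/\lambda\le1-p'\le\lambda(1-p_e).$$

**Hypotheses.** We use the randomized forms of two hypotheses.

- *SETH:* for every $\delta>0$, there is a clause width for which satisfiability on $n$ variables cannot be decided in time $O(2^{(1-\delta)n})$.
- *Gap-ETH* [Dinur, 2016; Manurangsi and Raghavendra, 2017]: for some $\delta>0$, time $O(2^{\delta n})$ does not suffice to distinguish satisfiable 3-CNF formulas with $O(n)$ clauses from those in which every assignment violates a $\delta$ fraction of the clauses.

## 4 Lower Bounds

### 4.1 Unrestricted Intervals

**Definition 2 ($t$-Cover Problem).** The input is $t$ families $\mathcal F_1,\dots,\mathcal F_t$, each with at most $n$ subsets of a universe of size $d=\lceil\log^2n\rceil$. A *cover* is a choice of one set from each family whose union is the universe. The task is to decide whether a cover exists.

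This is the $t$-Orthogonal Vectors problem. For fixed $t\ge2$ and $\delta>0$, SETH rules out time $O(n^{t-\delta})$ [Williams, 2005; Pătraşcu and Williams, 2010].

Let $t=c_1+c_2$. Create a node for each set. For each element and for each family, create a *group* of $t+1$ nodes. A set node has edges of fixed probability 1 to all nodes in the groups of its elements and in the group of its family. One node in the group of $\mathcal F_1$ has an edge to every set node of $\mathcal F_{c_1+1},\dots,\mathcal F_t$, with probability 0 and interval $[0,1]$. Put $\alpha=(t+1)(d+t)$, $\beta=c_1+1$ and $k=1$.

**Lemma 1.** *An attack can infect $\alpha$ nodes only if its seeds are the first $c_1$ sets of a cover. For every cover, some attack with these seeds infects $\alpha$ nodes with certainty, and its window is its seed set.*

*Proof:* Call a group *hit* if an infected set node points to it. An infected node outside the hit groups is a seed or the head of an adjusted edge, so there are at most $t$ such nodes. Infecting $\alpha$ nodes therefore requires hitting every group. At most $t$ set nodes are infected, so they form a cover. The first $c_1$ of them have no incoming edges and must be the seeds.

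Conversely, seed the first $c_1$ sets of a cover and raise the edges into its other sets to 1. Every group is hit, and $|I_0|<\beta\le|I_1|$. $\Box$

**Theorem 1.** *Assume SETH. Fix $c_1\ge1$ and $c_2\ge0$ with $c_1+c_2\ge2$, and fix $0<\epsilon<1$. No algorithm computes a $|V|^{1-\epsilon}$-approximate strategy in time $O((|V|+|E|)^{c_1+c_2-\epsilon})$, even for $k=1$.*

*Proof:* Suppose first that covers exist and all have the same first $c_1$ sets. By Lemma 1, monitoring one of these sets gives $\mathrm{OPT}=1$. By the same lemma, an $R$-approximate strategy gives one of them probability at least $1/(c_1R)$. At most $c_1R$ nodes have that much probability. For each set node among them, search for a cover containing it in time $\tilde O(n^{t-1})$. Here $|V|=O(n)$ and $|E|=\tilde O(n)$, so the supposed algorithm finds a cover in total time $\tilde O(n^{t-\epsilon})$.

To reduce to this case, process $i=1,\dots,c_1$ in turn. Choose $j$ uniformly from $\{1,\dots,\lceil\log n\rceil+1\}$ and keep each set of $\mathcal F_i$ independently with probability $2^{-j}$. Suppose $a\ge1$ sets of $\mathcal F_i$ belong to covers that have survived so far. For $j=\lceil\log a\rceil+1$, exactly one of them is kept with probability $a2^{-j}(1-2^{-j})^{a-1}\ge1/8$.

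Thus $O(\log^{c_1}n)$ independent trials suffice. We accept only if a cover is found. This solves $t$-Cover in time $\tilde O(n^{t-\epsilon})$, contradicting SETH. $\Box$

### 4.2 Bounded Intervals

The construction above turns impossible edges into certain ones. With bounded intervals, adjusted edges may fail and unadjusted ones may succeed. We need an encoding that survives this noise.

**Definition 3 (Admissible Parameters).** Let $\lambda(c)$ and $R(c)$ be rational-valued functions computable in time polynomial in $c$, and put $s(c)=\lambda(c)c/\log R(c)$. The pair is *admissible* if

- $\inf_c\lambda(c)>1$, and $2\le R(c)\le2^c$ for all large $c$;
- $s(c)\to\infty$, and $\log s(c+1)=O(\log s(c))$.

Rational constants $\lambda>1$ and $R\ge2$ are an example. Fix an admissible pair for the rest of Section 4.

We reduce from Max-Cut. The standard gap-preserving reductions from Max-3SAT to bounded-degree Max-Cut have linear size [Papadimitriou and Yannakakis, 1991; Alimonti and Kann, 2000]. They give the following.

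**Fact 1.** *Under Gap-ETH, there are an integer $\Delta\ge1$ and a constant $0<\xi<1/2$ such that no $O(2^{\xi n})$-time algorithm estimates the maximum cut of $n$-vertex graphs of maximum degree at most $\Delta$ to within $\xi n$.*

Let $H$ be such a graph, with $n$ large. Put $b(c)=\lfloor\frac18\log s(c)\rfloor$, and take the least $c$ with $b(c)\ge1$ and $(c-\Delta-1)b(c)\ge n$. Write $b=b(c)$ and $q=2^b$. By admissibility and the minimality of $c$,
$$b,c\to\infty,\qquad n\le bc=O(n),\qquad c\log s=O(n).\tag{1}$$
Color $H$ properly with $\Delta+1$ colors and split the color classes into pieces of size at most $b$. After adding isolated vertices, we may assume that $H$ is partitioned into $c$ *blocks*, each an independent set of size $b$.

Define
$$p=\frac1{\lambda+1},\qquad\sigma=\begin{cases}1&\text{if }\lambda\ge q^2,\\1/q&\text{otherwise.}\end{cases}$$
Since $s\ge q^8$ and $c=s\log R/\lambda$, we have
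$$c\ge q^6\log R\quad\text{whenever }\sigma=1/q.\tag{2}$$

**The gadget.** There is a *root*, and there is a *choice node* for each block and each of the $q$ ways to assign bits to its vertices. The root has an edge of probability $p$ to every choice node. The choice nodes have edges of fixed probability $\sigma$ to two kinds of *terminals*.

- For each edge $uv$ of $H$ and each bit, one terminal receives edges from all choice nodes that assign this bit to $u$ or to $v$.
- A block with degree sum $d\le\Delta b$ has $2\Delta b-d$ *private* terminals. They receive edges from all choice nodes of that block.

Because blocks are independent sets, every terminal has $q$ in-neighbors. Every choice node points to $2\Delta b$ terminals, and there are $2\Delta bc$ terminals in all.

A *prefix* $w$ assigns bits to the first few blocks. Let $\mathrm{cost}(w)$ be the least number of uncut edges over all completions of $w$. In the gadget $G_w$, a root edge has interval $[p,1-p]$ if its choice node is consistent with $w$. All other edges are fixed. Since $(1-p)/p=\lambda$, the gadget is $\lambda$-bounded.

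Seed the root, and let $Z$ count the infected choice nodes and terminals. A *full attack* chooses a set $F$ of exactly $c$ choice nodes consistent with $w$ and raises their edges to $1-p$. Since $Z$ is increasing in the live edges, its law under any adjustment is stochastically dominated by its law under some full attack. Put
$$r=\frac{1-\sigma(1-p)}{1-\sigma p},\qquad\zeta=(1-\sigma p)^q(1-r)^2,$$
$$Z_0=c(1-p)+c(q-1)p+2\Delta bc\,\bigl(1-r(1-\sigma p)^q\bigr).$$
We have $1-r\ge\sigma(1-2p)=\Omega(\sigma)$ and $(1-\sigma p)^q\ge1-q\sigma p\ge1/2$. Hence $\zeta=\Omega(\sigma^2)$.

**Lemma 2.** *The maximum of $\mathbb E Z$ over full attacks on $G_w$ is $Z_0-\zeta\,\mathrm{cost}(w)$.*

*Proof:* Let terminal $v$ have $m_v$ in-neighbors in $F$. It stays uninfected with probability $(1-\sigma p)^qr^{m_v}$. The sum of the $m_v$ is $2\Delta bc$, which is the number of terminals. With $\psi(m)=r^m-1+(1-r)m$, this gives
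$$\mathbb EZ=Z_0-(1-\sigma p)^q\sum_v\psi(m_v).$$
The function $\psi$ is convex, with $\psi(0)=\psi(1)=0$ and $\psi(2)=(1-r)^2$. Thus $\psi(m)\ge(1-r)^2\max(m-1,0)$ for integers $m\ge0$, with equality when $m\le2$.

Since $\sum_v(m_v-1)=0$, the sum $\sum_v\max(m_v-1,0)$ equals the number $\mathrm{miss}(F)$ of terminals with $m_v=0$. Therefore $\mathbb EZ\le Z_0-\zeta\,\mathrm{miss}(F)$.

If $F$ has one node in each block, then every $m_v\le2$, so equality holds. Moreover, $F$ describes a completion of $w$, and $\mathrm{miss}(F)$ is its number of uncut edges.

Otherwise, some block has no node of $F$ and another has at least two. Replace a node of the latter by a consistent node of the former. This loses at most $\Delta b$ edge terminals and gains at least $\Delta b$ private terminals. Repeating the exchange shows that $\mathrm{miss}(F)\ge\mathrm{cost}(w)$. $\Box$

**Lemma 3.** *Fix $\gamma>0$. For large $n$, every full attack satisfies*
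$$\Pr\bigl[\,|Z-\mathbb EZ|\ge\gamma\zeta bc/2\,\bigr]\le\frac1{16R}.$$

*Proof:* Changing the outcome of a root edge changes $Z$ by at most $2\Delta b+1$. Changing any other edge changes $Z$ by at most 1.

Suppose $\sigma=1/q$. The squares of these bounds sum to $O(b^2cq)$, and $\zeta=\Omega(q^{-2})$. McDiarmid's inequality bounds the probability by $2\exp(-\Omega(c/q^5))$. By (2), this is at most $2\exp(-\Omega(q\log R))$, which suffices because $q\to\infty$.

Suppose $\sigma=1$. Let $Y$ count the root edges that take their less likely outcome. It is binomial with mean $cqp\le c/q$. The variable $Z$ is within $(2\Delta b+1)Y$ of the value it takes when $Y=0$, so
$$|Z-\mathbb EZ|\le(2\Delta b+1)(Y+c/q).$$
As $\zeta=\Omega(1)$, the stated deviation requires $Y\ge\gamma'c$ for a constant $\gamma'>0$. By the Chernoff bound, this has probability at most $(\mathrm e/(\gamma'q))^{\gamma'c}=2^{-\omega(c)}$. This suffices because $R\le2^c$. $\Box$

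### 4.3 The Defender as an Oracle

A monitoring algorithm reports neither a utility nor an attack. We extract information from it by making it divide its probability among many gadgets. Fix $\gamma>0$ and put $K=\lceil32R\rceil$.

**Lemma 4.** *Suppose an algorithm computes $R$-approximate strategies for acyclic $\lambda$-bounded instances with $k=c_1=\alpha=1$. There is a test whose input is a set of $K$ prefixes and a rational $t\ge0$ with $t+\gamma bc\le\Delta bc$, and which has these properties.*

*(a) It rejects at least half of the prefixes.*

*(b) With probability at least $1-2^{-n}$, if it rejects a prefix of cost at most $t$, then another prefix in the set has cost at most $t+\gamma bc$.*

*(c) It calls the algorithm $O(n)$ times on an instance of length $2^{o(n)}$.*

*Proof:* List the prefixes in sorted order and take disjoint copies of their gadgets. Give each gadget an *exit* node, with an edge to it from every other node of that gadget. Join every exit to one common node $z$. The new edges have fixed probability 1. Set $k=c_1=\alpha=1$ and
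$$\beta=3+\bigl\lceil Z_0-\zeta(t+\gamma bc/2)\bigr\rceil.$$
The instance can be built in time $2^{O(b+c)}$, which is $2^{o(n)}$ by (1).

We have $Z_0\ge2\Delta bc(1-r)$ and $\zeta\le1-r$. Hence $\beta\ge\Delta bc(1-r)=\Omega(\sigma bc)$. By (1) and (2), $\sigma c\to\infty$, so $\beta>2\Delta b+3$. An outbreak whose seed is not a root contains $z$ and has at most $2\Delta b+3$ nodes. A monitor at $z$ therefore detects it in time.

An outbreak from a root has $Z+3$ nodes. It is complete in round 2, which is the round in which $z$ is infected. So $z$ lies in its window exactly when $Z<Z_0-\zeta(t+\gamma bc/2)$.

Average the strategies returned by $O(n)$ independent runs, replacing any malformed output by an arbitrary strategy. With probability at least $1-2^{-n}$, at least half the runs succeed, and the average is then $2R$-approximate. Reject each prefix whose gadget, including its exit, receives total probability below $1/(16R)$. At most $16R$ prefixes survive. This proves (a) and (c).

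For (b), suppose $\mathrm{cost}(w)\le t$ and all other prefixes cost more than $t+\gamma bc$. We show that $w$ is not rejected when the average is $2R$-approximate.

Consider the strategy that monitors $z$ or the root of $G_w$, each with probability $1/2$. Its utility is at least $1/2$ when the seed is that root or is not a root. When the seed is another root, Lemmas 2 and 3 and stochastic domination give utility at least $\frac12(1-\frac1{16R})$. Thus $\mathrm{OPT}\ge1/4$, and the averaged strategy has utility at least $1/(8R)$ against every attack.

Now consider the full attack on $G_w$ that maximizes $\mathbb EZ$. By Lemmas 2 and 3, a monitor at $z$ detects it in time with probability at most $1/(16R)$. Monitors in other gadgets never detect it. Hence $G_w$ receives probability at least $1/(8R)-1/(16R)=1/(16R)$. $\Box$

Each use of property (b) may lose $\gamma bc$ in cost. The following procedure shortens a long list while incurring this loss only once.

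> **Algorithm 1: Prune$(\mathcal L,t)$**
>
> 1. Set $\mathcal L'=\emptyset$. Repeat steps 2–4 a total of $2bc$ times, then return $\mathcal L'$.
> 2. If $|\mathcal L|<K$, return $\mathcal L'\cup\mathcal L$.
> 3. Move a uniformly random set $A$ of $K-1$ prefixes from $\mathcal L$ to $\mathcal L'$.
> 4. For each remaining $w\in\mathcal L$, test $A\cup\{w\}$ with threshold $t$. Delete $w$ if it is rejected.

**Lemma 5.** *Let $\mathcal L$ be a set of at most $2^{bc}$ prefixes, one of which has cost at most $t$. Algorithm 1 makes at most $2bc|\mathcal L|$ tests and returns at most $2bcK$ prefixes. One of them has cost at most $t+\gamma bc$, unless a test violates (b) or a further event of probability at most $2^{-bc}$ occurs.*

*Proof:* The counts are immediate. In step 4, take $w$ uniformly among the remaining prefixes. Conditioned on the set $A\cup\{w\}$, the prefix $w$ is uniform in that set. The test sees only the set, so by (a) it rejects $w$ with probability at least $1/2$. Each pass therefore at least halves the expected size of $\mathcal L$. Except with probability $2^{-bc}$, every prefix is eventually returned or deleted.

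If a prefix of cost at most $t$ is deleted, then by (b) the current set $A$ contains a prefix of cost at most $t+\gamma bc$. All of $A$ is returned. $\Box$

### 4.4 Put It All Together

**Theorem 2.** *Assume Gap-ETH, and let $\lambda(c_2),R(c_2)$ be admissible. No algorithm computes an $R$-approximate strategy for all $\lambda$-bounded instances in time*
$$\left(\frac{\lambda c_2}{\log R}\right)^{o(c_2)}N^{O(1)}.$$
*This holds even for acyclic networks with $k=c_1=\alpha=1$.*

*Proof:* Suppose such an algorithm exists. By (1), each test takes time $2^{o(n)}$. Also by (1), we can fix an integer $J$ with $bc/J\le\xi n/2$, and then a rational constant $\gamma>0$ with $J\gamma bc\le\xi n$.

For each integer $0\le t_0\le\Delta n/2$, start with the empty prefix and perform stages $j=0,\dots,J-1$. In stage $j$, extend every current prefix in all ways to the next $\lceil c/J\rceil$ blocks, or to all remaining blocks if there are fewer. Then prune with threshold $t=t_0+j\gamma bc$. These thresholds satisfy $t+\gamma bc\le\Delta n/2+\xi n\le\Delta bc$, as Lemma 4 requires. Output the best complete assignment found.

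Every list has size at most
$$2bcK\cdot2^{b\lceil c/J\rceil}\le2^{\xi n/2+o(n)}.$$
The total time and the number of tests are therefore at most $2^{\xi n/2+o(n)}$. By a union bound, all pruning steps succeed with probability $1-o(1)$.

Consider the run in which $t_0$ is the minimum number of uncut edges. Extension preserves the least cost in the list. By Lemma 5 and induction, after stage $j$ some prefix has cost at most $t_0+(j+1)\gamma bc$. The output thus leaves at most $t_0+\xi n$ edges uncut, contradicting Fact 1. $\Box$

## 5 A Matching Algorithm

We now show that Theorem 2 is tight up to the constant in the exponent. Throughout this section the instance is $\lambda$-bounded, $c\ge1$, and $0<\epsilon\le1/100$.

### 5.1 Defender's Algorithm

For a distribution $\pi$ on $V$, consider the strategy that draws $k$ monitors independently from $\pi$. Given $S$ and $X$, its utility $\Phi_{S,X}(\pi)$ is 1 if the outbreak has fewer than $\alpha$ nodes, and is $1-(1-\pi(W))^k$ otherwise. Let $\Phi_\theta(\pi)$ be its expectation under attack $\theta$.

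**Lemma 6.** *Let $\Gamma\ge1$ and $\eta=\epsilon/(\Gamma|V|)$. Suppose an oracle, given $\pi$, returns an attack $\theta$ with*
$$\Phi_\theta(\pi)\le\Gamma\bigl(\min_{\theta'}\Phi_{\theta'}(\pi)+\eta\bigr).$$
*Then $\mathrm{poly}(N,1/\eta)$ time and oracle calls suffice to find, with probability $0.9$, a strategy of utility at least $(1-1/\mathrm e-2\epsilon)\mathrm{OPT}/\Gamma$.*

*Proof:* Take an optimal strategy that always uses exactly $k$ monitors, and put $\pi^*(v)=\Pr[v\in M]/k$. For every set $W$,
$$1-(1-\pi^*(W))^k\ge(1-1/\mathrm e)\min\{1,k\pi^*(W)\}\ge(1-1/\mathrm e)\Pr[M\cap W\ne\emptyset].$$
Hence $\Phi_\theta(\pi^*)\ge(1-1/\mathrm e)\mathrm{OPT}$ for every $\theta$.

Each $\Phi_{S,X}$ is concave on the simplex, with gradient norm at most $k\sqrt{|V|}$. On any sequence of $m$ such functions, online gradient ascent has regret $O(k\sqrt{|V|m})$ [Zinkevich, 2003]. At its $j$th iterate $\pi_j$, obtain $\theta_j$ from the oracle, sample an outcome of $\theta_j$, and supply the resulting function $\Phi_{S,X}$.

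Take $m=\mathrm{poly}(|V|,1/\eta)$. Apply Azuma's inequality to the sampled differences $\Phi_{S,X}(\pi^*)-\Phi_{S,X}(\pi_j)$. Together with the regret bound, it gives, with probability $0.9$,
$$\frac1m\sum_j\Phi_{\theta_j}(\pi_j)\ge(1-1/\mathrm e)\mathrm{OPT}-\eta.$$
Output the uniform mixture of the $m$ strategies. Its utility is at least
$$\frac1m\sum_j\min_\theta\Phi_\theta(\pi_j)\ge\frac{(1-1/\mathrm e)\mathrm{OPT}}\Gamma-2\eta.$$
Finally, $\eta\le\epsilon\,\mathrm{OPT}/\Gamma$. $\Box$

### 5.2 Attacker Oracle

We enumerate the seed sets. Fix one, and put $f(X)=\max\{\eta,\Phi_{S,X}(\pi)\}$. An *adjustment* $A$ is a set of at most $c$ adjustable edges, each with a chosen endpoint. Let $\mathbb E_A$ denote expectation under the adjusted probabilities. We want to minimize $g(A)=\mathbb E_Af$.

An adjustable edge has $0<p_e<1$, by Definition 1. Define
$$\chi_e(X)=\frac{\max\{p_e-l_e,\,r_e-p_e\}}\lambda\cdot\frac{X_e-p_e}{p_e(1-p_e)},\qquad\chi_T=\prod_{e\in T}\chi_e.$$
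Moving $p_e$ to $p'$ multiplies the probability of $X$ by
$$1+\frac{(p'-p_e)(X_e-p_e)}{p_e(1-p_e)},$$
which lies in $[1/\lambda,\lambda]$. It follows that $|\chi_e|\le1$, and that this factor has the form $1+z_e\chi_e$ with $|z_e|\le\lambda$. If $A$ does not touch $e$, then $\mathbb E_A\chi_e=0$.

Fix an integer $0\le D<c$, and put
$$\tau=\epsilon\left(\frac{D+1}{\lambda c}\right)^2,\qquad L=\ln(1/\eta).$$
For a set $T$ of adjustable edges untouched by $A$, write $\hat f_A(T)=\mathbb E_A[f\chi_T]$. Call $T$ *heavy* at $A$ if $|\hat f_A(T)|\ge\tau^{|T|}g(A)$, and *half-heavy* if $|\hat f_A(T)|\ge\tau^{|T|}g(A)/2$.

**Lemma 7.** *For $d\ge1$, at most $4\bigl(\mathrm e(1+2L/d)/\tau^2\bigr)^d$ sets of size $d$ are half-heavy at $A$.*

*Proof:* Put $h=\sum_{|T|=d}\hat f_A(T)\chi_T$ and $\Lambda=\sum_{|T|=d}\hat f_A(T)^2=\mathbb E_A[fh]$. Given $X$, draw independent signs $Y_e$ with means $\chi_e(X)$, one for each untouched adjustable edge. Unconditionally these signs are independent and uniform, and
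$$h=\mathbb E\Bigl[\sum_{|T|=d}\hat f_A(T)\prod_{e\in T}Y_e\Bigm|X\Bigr].$$
For $u\ge2$, a degree-$d$ polynomial in uniform signs has $u$-norm at most $(u-1)^{d/2}$ times its 2-norm [O'Donnell, 2014, Theorem 9.21]. Jensen's inequality therefore gives $\|h\|_u\le(u-1)^{d/2}\sqrt\Lambda$.

Since $0\le f\le1$, Hölder's inequality gives $\Lambda\le g(A)^{1-1/u}\|h\|_u$. Take $u=2+2L/d$ and use $g(A)\ge\eta$. We obtain $\Lambda\le g(A)^2(\mathrm e(1+2L/d))^d$. Each half-heavy set contributes at least $\tau^{2d}g(A)^2/4$ to $\Lambda$. $\Box$

**Lemma 8.** *In time $\mathrm{poly}(N,\tau^{-c}/\eta,\log(1/\delta))$ one can list, with probability $1-\delta$, a family of half-heavy sets that contains every heavy set of size at most $c$.*

*Proof:* We use the search of Goldreich and Levin [1989]. Order the untouched adjustable edges, and let $E_j$ consist of the first $j$. For $T\subseteq E_j$, put
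$$B_j(T)=\mathbb E_A\bigl[f(X)\chi_T(X)f(X')\chi_T(X')\bigr],$$
where $X'$ is $X$ with the edges of $E_j$ resampled. The integrand lies in $[-1,1]$, so $B_j(T)$ can be estimated by sampling.

The quantity $B_j(T)$ is also the mean square of the conditional expectation of $f\chi_T$ given the edges outside $E_j$. The $\chi_T$ are orthogonal with norm at most 1, so Bessel's inequality gives $\sum_{T\subseteq E_j}B_j(T)\le1$. For any $T$, Cauchy–Schwarz gives $B_j(T\cap E_j)\ge\hat f_A(T)^2$.

Put $a=\eta\tau^c$. Starting from the empty set, decide one edge at a time whether to include it. At step $j$, estimate $B_j$ to within $a^2/4$ for each candidate, and keep those whose estimate is at least $a^2/2$. At most $4/a^2$ candidates survive each step. Every heavy set of size at most $c$ survives to the end.

Finally, estimate $g(A)$ and the coefficients of the survivors to within $a/10$. Keep the sets of size at most $c$ whose estimates satisfy $|\hat f_A(T)|\ge\frac34\tau^{|T|}g(A)$. This keeps all heavy survivors and only half-heavy ones. Hoeffding's inequality gives the stated time. $\Box$

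> **Algorithm 2: Search Tree for Adjustments**
>
> 1. Place the empty adjustment at the root.
> 2. At each node $A$, compute the list of Lemma 8.
> 3. For each listed $T$ with $D<|T|\le c-|A|$, and each choice of endpoints on $T$, create the child that extends $A$ by these choices.

In the next two lemmas we assume that every call to Lemma 8 succeeds.

**Lemma 9.** *The tree has at most $\eta^{-2}\bigl(16\mathrm ec/((D+1)\tau^2)\bigr)^c$ nodes.*

*Proof:* By Lemma 7, a node has at most $B^d$ children that add $d$ edges, where $B=8\mathrm e\tau^{-2}(1+2L/(D+1))$. There are $2^c$ sequences of positive integers with sum at most $c$. So the tree has at most $(2B)^c$ nodes. Now use
$$1+\frac{2L}{D+1}\le\frac c{D+1}\Bigl(1+\frac{2L}c\Bigr)\qquad\text{and}\qquad\Bigl(1+\frac{2L}c\Bigr)^c\le\eta^{-2}.\qquad\Box$$

**Lemma 10.** *Let $A^*$ minimize $g$. Some node $A$ of the tree satisfies $g(A)\le\Gamma_D\,g(A^*)$, where $\Gamma_0=1/(1-2\epsilon)$ and $\Gamma_D=(30\lambda c/D)^D$ for $D\ge1$.*

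*Proof:* Let $A$ be a largest node contained in $A^*$, with matching endpoints. No subset of $A^*\setminus A$ with more than $D$ edges is heavy at $A$, because it would produce a larger such node. Consider the polynomial
$$P(y)=\frac1{g(A)}\,\mathbb E_A\Bigl[f\prod_{e\in A^*\setminus A}(1+yz_e\chi_e)\Bigr],$$
where $z_e$ corresponds to the endpoint chosen by $A^*$. Then $P(0)=1$, $P(1)=g(A^*)/g(A)$, and $P\ge0$ on $[0,1]$. For $d>D$, the coefficient of $y^d$ has absolute value at most $\binom cd(\lambda\tau)^d$.

If $D=0$, then $P(1)\ge2-(1+\lambda\tau)^c\ge2-\mathrm e^\epsilon\ge1-2\epsilon$.

Let $D\ge1$, and put $\kappa=D/(2\mathrm e\lambda c)<1/3$. For $d>D$,
$$\binom cd(\lambda\tau)^d\le\left(\frac{\mathrm ec\lambda\tau}{D+1}\right)^d\le\left(\frac{2\mathrm e\epsilon D}{\lambda c}\right)^d\le\kappa^d.$$
Let $Q$ be the part of $P$ of degree at most $D$. Then $|P-Q|\le\kappa^{D+1}/(1-\kappa)\le\kappa^D/2$ on $[0,1]$.

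Express $Q(0)=1$ by Lagrange interpolation at the points $y_j=1-j/(\lambda c)$, for $0\le j\le D$. These points lie in $[0,1]$, so the absolute values of the interpolation weights sum to at most
$$\sum_{j=0}^D\frac{(\lambda c)^D}{j!\,(D-j)!}=\frac{(2\lambda c)^D}{D!}\le\kappa^{-D}.$$
Hence $|Q(y_j)|\ge\kappa^D$ for some $j$. For this $j$ we have $P(y_j)\ge\kappa^D/2$.

It remains to pass from $y_j$ to 1. Since $1+z_e\chi_e\ge1/\lambda$,
$$1+y_jz_e\chi_e=y_j(1+z_e\chi_e)+(1-y_j)\le(1+D/c)(1+z_e\chi_e).$$
Multiplying over at most $c$ edges gives $P(y_j)\le\mathrm e^DP(1)$. Thus $P(1)\ge\frac12(\kappa/\mathrm e)^D\ge(D/(30\lambda c))^D$, because $4\mathrm e^2<30$. $\Box$

### 5.3 Put It All Together

**Theorem 3.** *Let $2\le R\le2^{c_2}$ and $s=\lambda c_2/\log R$. For all $\alpha,\beta,k$, a randomized algorithm computes an $R$-approximate strategy for a $\lambda$-bounded instance in time $(2s)^{O(c_2)}|V|^{c_1}N^{O(1)}$.*

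*Proof:* Put $\Gamma=(1+\epsilon)\Gamma_D$ and take $\eta$ as in Lemma 6. Build the tree for every seed set. Estimate $g$ at all nodes to within $\epsilon\eta/3$, and return the attack with the least estimate. By Lemma 10, and because $\Phi_{S,X}\le f\le\Phi_{S,X}+\eta$, this is an oracle for Lemma 6.

By Lemmas 8 and 9, the whole algorithm takes time
$$\left(\frac{2\lambda c}{\epsilon(D+1)}\right)^{O(c)}|V|^{c_1}(\Gamma N)^{O(1)}.\tag{3}$$
Within this bound we can make the total probability of an estimation error at most $0.1$. We stop any run that exceeds the bound.

Set $\epsilon=1/100$ and $D=\lfloor\log R/(30s)\rfloor$. Since $s\ge1$, we have $D<c$. Also $\lambda c/(D+1)\le30s^2$. Lemma 6 gives utility at least $0.6\,\mathrm{OPT}/\Gamma$.

If $D=0$, then $\Gamma<1.04$, so the utility is at least $\mathrm{OPT}/2$.

If $D\ge1$, then $R\ge2^{30}$ and $\lambda c/D\le60s^2$. Therefore
$$\log\Gamma_D\le\frac{\log R}{30s}\log(1800s^2)\le\frac12\log R.$$
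So $\Gamma\le1.01\sqrt R$, and the utility is at least $\mathrm{OPT}/R$.

In both cases $\Gamma=2^{O(c)}$, so (3) is the stated bound. $\Box$

Taking $D=0$ and rescaling $\epsilon$ also recovers KNIGHT's guarantee, up to $\epsilon$, on $\lambda$-bounded instances. The utility is $(1-1/\mathrm e-\epsilon)\mathrm{OPT}$ and the time is $(2\lambda c_2/\epsilon)^{O(c_2)}|V|^{c_1}N^{O(1)}$.

**Corollary 1.** *Fix $\lambda>1$ and consider $\lambda$-bounded instances.*

*(a) For fixed $c_1$ and $c_2=O(\log|V|/\log\log|V|)$, a 2-approximate strategy can be computed in randomized polynomial time.*

*(b) Assume Gap-ETH, and let $C(\nu)=\omega(\log\nu/\log\log\nu)$. No polynomial-time algorithm achieves a constant ratio on all instances with $c_2\le C(|V|)$, even for $k=c_1=\alpha=1$.*

*Proof:* Part (a) is Theorem 3 with $R=2$.

For (b), we may take $\lambda$ and the ratio $R\ge2$ to be rational constants. Then (1) gives $c\log c=O(n)$. Fix a small rational $\delta>0$. Pad the network of Lemma 4 to $\nu=\lceil c^{\delta c}\rceil$ nodes, giving each new node a single edge of fixed probability 1 to $z$. Properties (a) and (b) of that lemma are unaffected.

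Since $\log\nu/\log\log\nu\sim\delta c$, we have $c\le C(\nu)$ for large $n$. A polynomial-time algorithm now makes each test run in time $2^{O(\delta n)}$. For small enough $\delta$, the proof of Theorem 2 again contradicts Fact 1. $\Box$

## 6 Conclusion

Under SETH, the exponent of KNIGHT's enumeration is necessary for unrestricted intervals, even for a guarantee only slightly better than random placement. For bounded intervals, the factor $|E|^{c_2}$ can be replaced by $(2\lambda c_2/\log R)^{O(c_2)}$. Under Gap-ETH, for admissible parameters, only the constant in this exponent can be improved. We have not determined that constant. Our reductions use $\alpha$ or $\beta$ as a counting threshold, so they do not settle the special case in which $\alpha=1$ and $\beta=|V|$ hold together.
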